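\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath,amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{EXAMPLE}{Example}
\newenvironment{example}{\begin{EXAMPLE}\rm}{\rm\end{EXAMPLE}}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dgv}{\delta_{\mathrm{GV}}}
\newcommand{\sfP}{\mathsf{P}}

\begin{document}
\sloppy

\title{Minimum Distance of Generalized LDPC Codes with Long Generic Local Codes on Arbitrary Tanner Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the minimum distance of binary generalized LDPC (GLDPC) codes is characterized on an arbitrary Tanner graph. The local codes are assumed to be generic, as almost all long linear codes are, and the edges at each check node are ordered at random. Every set of check nodes defines a subcode. For block length $N$ and maximum degree $s$, with probability at least $1-1/s-1/N$, the minimum distance either is at most $s\log_2N$ or equals the smallest Gilbert--Varshamov (GV) distance of these subcodes, up to a change of $O(\log s)$ parity checks per node. For two standard irregular ensembles, and outside a degenerate case, this gives the exact relative distance in the limit of long generic local codes. In this limit, for constant variable node degree, the usual value obtained from the average weight distribution is strictly too small whenever the ensemble lies below the GV bound. It can even be arbitrarily close to zero for an ensemble on the bound. For the unstructured regular ensemble with variable node degree two, at rates where it lies below the GV bound, the correction of order $s^{-1/2}$ is given by the Parisi formula. Finally, for long generic local codes we find the exact tradeoff between design rate, distance and the erasure threshold of node-by-node decoding.
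\end{abstract}

\section{Introduction}
Generalizations of Gallager's low-density parity-check (LDPC) codes \cite{Gallager} are studied largely in the hope of combining a large minimum distance with a good iterative decoding threshold. To decide how far this is possible one needs the actual minimum distance. The standard analysis supplies only a lower bound.

In a generalized LDPC (GLDPC) code \cite{Tanner}, each check node (CN) requires its neighboring variable nodes (VNs) to form a word of a local code. The average weight distribution of regular ensembles was computed in \cite{Boutros,Lentmaier,BargZemor}, and mixtures of CN types were treated in \cite{Paolini}. Mulholland, Flanagan and Paolini \cite{MFP} used the first zero $\alpha^*$ of its growth rate to bound the minimum distance of two irregular ensembles. They also observed that mixing CN types, which can help the threshold, tends to move $\alpha^*$ away from the Gilbert--Varshamov (GV) bound. Whether such averages are typical has been studied by second moments for regular LDPC codes \cite{Rathi}, and by the replica method for irregular ones \cite{DMU}. The work closest to ours is that of Barg, Mazumdar and Z\'emor \cite{BMZ}. For independent random local codes on a fixed pseudorandom regular hypergraph, they proved a lower bound equivalent to \eqref{eq:regular} below, and noted that it exceeds the bound obtained by averaging over graphs. They gave no matching upper bound.

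In this paper, we prove matching bounds on \emph{every} Tanner graph, for generic local codes with randomly ordered edges (Theorem~\ref{thm:main}). Apart from possible codewords of logarithmic weight, and up to logarithmically many parity checks per node, the minimum distance is the least GV distance of a subcode defined by a set of CNs. The lower bound is a union bound in the manner of \cite{BMZ}. The main contribution is the upper bound, which has to produce a codeword satisfying every check exactly. We then let the generic local codes grow long at fixed rates. This yields the relative distance of both ensembles of \cite{MFP} outside a degenerate case (Theorem~\ref{thm:ens}), and shows that for VN-regular ensembles below the GV bound it exceeds $\alpha^*$ (Theorem~\ref{thm:gap}). For the unstructured regular ensemble of VN degree two, again below the GV bound, the next term is the ground state energy of a spin glass (Theorem~\ref{thm:parisi}). Lastly, the best compromise between distance and node-by-node erasure decoding is the tangent from capacity to the GV curve, and mixtures of CN types approach it (Theorem~\ref{thm:tradeoff}). The results do not determine the distance for local codes with few parity checks, such as Hamming codes.

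\section{Preliminaries and Notation}
All codes are binary and $\log$ is to base $2$. We write $h$ for the binary entropy function, $h^{-1}$ for its inverse with values in $[0,1/2]$, and $\dgv(R)=h^{-1}(1-R)$. Let $B(n,w)=\sum_{j\le w}\binom nj$, and for $\nu,\alpha\ge0$ let
\begin{align}
\psi(\nu,\alpha)&=\nu\,h\big(\min\{\alpha/\nu,1/2\}\big)\notag\\
&=\inf_{0<z\le1}\,[\nu\log(1+z)-\alpha\log z],\label{eq:psi}
\end{align}
with $\psi(0,\alpha)=0$. This function is continuous and nondecreasing in each argument. For $n\le N$, the quantity $N\psi(n/N,w/N)$ is an upper bound on $\log B(n,w)$ and is within $O(\log N)$ of it.

\subsection{Tanner Graphs and Subcodes}
A Tanner graph has $N$ VNs, $m$ CNs and $E$ edges. Parallel edges are allowed, and all degrees lie between $1$ and $s$, where $s\ge2$. A CN $v$ of degree $s_v$ carries a $p_v\times s_v$ matrix $\bH_v$ with $p_v\ge1$. For $x\in\F^N$, let $x_v\in\F^{s_v}$ be the word read on the ordered edges of $v$. The code consists of all $x$ with $\bH_vx_v=0$ for every $v$. Its design rate is $1-\sum_vp_v/N$.

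For a set $U$ of CNs, let $I(U)$ be the set of VNs all of whose neighbors lie in $U$, and put
\[
n(U)=|I(U)|,\qquad p(U)=\sum_{v\in U}p_v .
\]
The codewords supported on $I(U)$ form a code of length $n(U)$ with $p(U)$ parity checks. For real $b$, define $D(b)$ as the least integer $w\ge0$ such that
\begin{equation}\label{eq:D}
\log B(n(U),w)-p(U)-b|U|\ge0
\end{equation}
for some nonempty $U$, with $D(b)=\infty$ if there is none. Thus $D(0)$ is the smallest GV distance of these subcodes, and $D(b)$ is the same quantity with $b$ further checks at every CN. It depends only on the graph and the numbers $p_v$.

\subsection{Generic Local Codes}
Let $\bH$ be a random $p\times s$ matrix, and let $g(x)=2^p\,\mathbf 1\{\bH x=0\}-1$. For $K\ge1$, we call $\bH$ \emph{$K$-generic} if every real function $\phi$ satisfies
\begin{equation}\label{eq:generic}
\Ex\Big[\Big(\sum_{x\ne0}\phi(x)g(x)\Big)^2\Big]\le K2^p\sum_{x\neq0}\phi(x)^2 .
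\end{equation}
A \emph{fixed} $(s,s-p)$ linear code is called \emph{generic} if its parity-check matrix, with the columns permuted uniformly at random, is $s^3$-generic.

\begin{lemma}\label{lem:generic}
(a) A uniformly random matrix is $1$-generic.

(b) For $1\le p<s$, all but a fraction $2/s$ of the $(s,s-p)$ linear codes are generic.

(c) If $\bH$ is $K$-generic and $x\ne0$, then $\Pr(\bH x=0)\le4K2^{-p}$.
\end{lemma}

\begin{proof}
(a) Two distinct nonzero binary vectors are linearly independent. Hence the $g(x)$, $x\ne0$, are centered and uncorrelated, with variance $2^p-1$.

(b) Fix $\bH$ and average over column permutations only. The left side of \eqref{eq:generic} is then a positive semidefinite quadratic form $\Phi(\phi)$, invariant under the symmetric group. The real functions on the vectors of weight $w$ split into $\min\{w,s-w\}+1$ orthogonal irreducible subspaces \cite{Diaconis}. In total there are at most $(s/2+1)^2\le s^2$ subspaces. By Schur's lemma, $\Phi$ equals $\mu_j\|\cdot\|^2$ on the $j$th of them, for some $\mu_j\ge0$. If $\phi_j$ are the components of $\phi$, then
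\[
\Phi(\phi)\le\Big(\sum_j\sqrt{\mu_j}\,\|\phi_j\|\Big)^2\le\|\phi\|^2\sum_j\mu_j .
\]
For uniformly random $\bH$, part (a) gives $\Ex\mu_j\le2^p$. So $\sum_j\mu_j>s^32^p$ has probability at most $1/s$. Finally, $\bH$ has full rank with probability at least $1/2$, and conditionally on this its kernel is a uniformly random $(s,s-p)$ code.

(c) Taking $\phi$ to be the indicator of $x$ gives $(2^p-1)^2\Pr(\bH x=0)\le K2^p$.
\end{proof}

By (c), the number of words of weight $w\ge1$ in a generic code satisfies
\begin{equation}\label{eq:spectrum}
A_w\le4s^32^{-p}\binom sw .
\end{equation}

\subsection{Ensembles 1 and 2}\label{sec:ens}
We use the two ensembles of \cite{MFP}. There is a finite set $I_c$ of CN types. A fraction $\rho_t>0$ of the edges meet CNs of type $t$, and all of these CNs use the same $(s_t,s_t-p_t)$ code, with weight enumerator $A^{(t)}(z)$. A fraction $\tilde\lambda_d$ of the VNs have degree $d$, for $2\le d\le d_v$. Put $L(x)=\sum_d\tilde\lambda_dx^d$ and $\bar d=L'(1)=E/N$.

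In \emph{Ensemble 1}, $L(x)=x^q$. The parity-check matrix has $q$ block rows. Each is obtained from one block-diagonal matrix of local parity-check matrices by an independent uniform column permutation. (Leaving the first block row unpermuted, as in \cite{MFP}, does not alter the law of $\dmin$.) In \emph{Ensemble 2}, the $E$ VN sockets are matched uniformly at random to the $E$ CN sockets.

We fix $L$ and the $\rho_t$, and consider any family of generic local codes, indexed by $s$, such that
\[
\kappa s\le s_t\le s,\qquad p_t/s_t\to\beta_t\in(0,1)\quad(s\to\infty)
\]
for a constant $\kappa>0$. The limiting design rate $R=1-\bar d\sum_t\rho_t\beta_t$ is assumed positive. By \eqref{eq:spectrum}, all local distances are at least $3$ when $s$ is large. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$, \emph{with $s$ fixed}.

\section{Minimum Distance Results for Arbitrary Tanner Graphs}
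We need a form of the classical bound on the first zero of a Krawtchouk polynomial (see \cite{Levenshtein}).

\begin{lemma}\label{lem:kraw}
Let $X$ be uniform on the vectors of weight at most $w$ in $\F^n$, where $1\le w\le n/2$. If $y$ has weight $i\le n/2-\sqrt{w(n-w)}$, then $\Ex(-1)^{y\cdot X}>0$.
\end{lemma}

\begin{proof}
We may assume $i\ge1$. Write
\[
(1-z)^{i-1}(1+z)^{n-i}=\sum_jP_jz^j/j! .
\]
The expectation equals $P_w/(w!\,B(n,w))$. Differentiation gives $P_{j+1}=\theta P_j-j(n-j)P_{j-1}$, with $\theta=n-2i+1$. Hence $P_w=\det(\theta\mathbf I-\mathbf J)$, where $\mathbf J$ is the symmetric tridiagonal $w\times w$ matrix with zero diagonal and off-diagonal entries $\sqrt{j(n-j)}$, $1\le j<w$. Since $\|\mathbf J\|\le2\sqrt{w(n-w)}<\theta$, the determinant is positive.
\end{proof}

\medskip
\begin{theorem}\label{thm:main}
Fix any Tanner graph with degrees at most $s$. Let the matrices $\bH_v$ be independent and $K$-generic, and put $b=\log K+12\log s$. Then
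\begin{equation}\label{eq:lower}
\Pr\big(s\log N<\dmin<D(-b)\big)\le 1/N ,
\end{equation}
and, if $D(b)$ is finite,
\begin{equation}\label{eq:upper}
\Pr\big(\dmin>D(b)\big)\le s^{-1-D(b)/s^3}.
\end{equation}
\end{theorem}

The proof of \eqref{eq:upper} begins by passing to a subcode on which the low-weight words are well spread, an idea familiar from work on sunflowers and expectation thresholds \cite{ALWZ,FKNP}. The number of codewords among them is then expanded over sets of CNs. We make no attempt to show that this number is concentrated. Instead, the terms belonging to small sets are shown to be nonnegative, and second moments are used only for large sets.

\begin{proof}
\emph{Lower bound.} Call two CNs adjacent if they share a VN. Let $U$ be the set of CNs meeting the support of a minimum-weight codeword. It is connected, since otherwise the codeword would split into two. If $\dmin>s\log N$, then $|U|>\log N$.

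For a given nonempty $U$, there are fewer than $2^{p(U)-b|U|}$ words on $I(U)$ of weight less than $D(-b)$. By Lemma~\ref{lem:generic}(c), a word which is nonzero at every CN of $U$ is a codeword with probability at most $(4K)^{|U|}2^{-p(U)}$. The adjacency graph has degrees at most $s^2$, so it has at most $m(es^2)^u$ connected sets of size $u$. As $m\le sN$, the probability in \eqref{eq:lower} is at most
\[
sN\sum_{u>\log N}(4e\,s^{-10})^u\le1/N .
\]

\emph{Choice of a subcode.} Let $w=D(b)$, so that $w\ge1$. Choose a nonempty $U$ maximizing the left side of \eqref{eq:D}, and write $n=n(U)$ and $u=|U|$. The maximum is at least $0$, which is the value at the empty set. Comparing $U$ with $U\setminus A$ therefore gives
\begin{equation}\label{eq:ratio}
\frac{B(n(U\setminus A),w)}{B(n,w)}\le2^{-p(A)-b|A|}\quad\text{for all }A\subseteq U .
\end{equation}
Moreover $p(U)+bu\le n\le su$, and $w\le n$ by the minimality of $w$.

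Suppose first that $w\ge(1/2-1/s)n$. Discard $4u$ of the VNs in $I(U)$. The codewords supported on the rest form a code of length at most $n(1-4/s)$ and dimension $k\ge b-4$, so $2^k-1\ge s$. The average weight of its nonzero words is at most
\[
\frac n2\Big(1-\frac4s\Big)\Big(1+\frac1s\Big)\le\Big(\frac12-\frac1s\Big)n\le w ,
\]
and \eqref{eq:upper} follows. From now on, $w<(1/2-1/s)n$.

Let $X$ be uniform on the words of weight at most $w$ supported on $I(U)$. Prescribing $X_v$ for all $v\in A$ leaves only the VNs of $I(U\setminus A)$ free. Hence, by \eqref{eq:ratio}, for any words $\xi_v$,
\begin{equation}\label{eq:spread}
\Pr(X_v=\xi_v\text{ for all }v\in A)\le2^{-p(A)-b|A|}.
\end{equation}
Let $g_v$ be the function $g$ associated with $\bH_v$. Averaging over $X$ only, define
\begin{gather*}
T_A=\Ex_X\prod_{v\in A}g_v(X_v),\\
Z=\Ex_X\prod_{v\in U}\big(1+g_v(X_v)\big)=1+\sum_{\emptyset\ne A\subseteq U}T_A .
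\end{gather*}
Thus $Z$ is $2^{p(U)}$ times the probability that $X$ is a codeword. If $\dmin>w$, only $X=0$ contributes, and \eqref{eq:spread} gives $Z\le2^{-bu}<1/2$. It suffices to bound $\Pr(Z<1/2)$.

\emph{Small sets.} We have $g_v(x)=\sum_{a\ne0}(-1)^{a\cdot\bH_vx}$, where $a$ ranges over $\F^{p_v}$. So $T_A$ is a sum of terms $\Ex_X(-1)^{y\cdot X}$, in each of which $y$ is supported on the at most $s|A|$ neighbors of $A$. Since
\[
\sqrt{w(n-w)}\le n\sqrt{1/4-1/s^2}\le n/2-n/s^2,
\]
Lemma~\ref{lem:kraw} shows that $T_A\ge0$ whenever $|A|\le n/s^3$. This holds for every choice of the matrices.

\emph{Large sets.} Split $T_A$ into $2^{|A|}$ parts, according to the set $A_0$ of CNs $v\in A$ at which $X_v=0$. With $A_1=A\setminus A_0$, each part has the form
\[
T=\prod_{v\in A_0}(2^{p_v}-1)\cdot\sum_\xi\phi(\xi)\prod_{v\in A_1}g_v(\xi_v).
\]
Here $\xi=(\xi_v)_{v\in A_1}$ ranges over tuples of nonzero words, and $\phi(\xi)$ is the probability that $X_v=0$ on $A_0$ and $X_v=\xi_v$ on $A_1$. Applying \eqref{eq:spread} to $A$ and to $A_0$ gives
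\[
\sum_\xi\phi(\xi)^2\le\max_\xi\phi(\xi)\sum_\xi\phi(\xi)\le2^{-p(A)-b|A|-p(A_0)}.
\]
By independence, the second-moment matrix of the products $\prod_{v\in A_1}g_v(\xi_v)$ is the tensor product of those of the $g_v$. By \eqref{eq:generic}, its norm is at most $K^{|A_1|}2^{p(A_1)}$. Therefore
\begin{align*}
\Ex T^2&\le2^{2p(A_0)}K^{|A|}2^{p(A_1)}2^{-p(A)-b|A|-p(A_0)}\\
&=s^{-12|A|},
\end{align*}
and so $\Ex|T_A|\le(2s^{-6})^{|A|}$.

Let $j_0$ be the least integer exceeding $n/s^3$. Since $n\ge bu\ge12u$, we have $\binom uj\le(es^3/12)^j$ for $j\ge j_0$. It follows that
\[
\Ex\sum_{|A|\ge j_0}|T_A|\le\sum_{j\ge j_0}(2s^3)^{-j}\le s^{-3j_0}.
\]
All other terms of $Z$ are nonnegative, so Markov's inequality gives $\Pr(Z<1/2)\le2s^{-3j_0}\le s^{-2j_0}$. Since $2j_0\ge1+w/s^3$, this proves \eqref{eq:upper}.
\end{proof}

\medskip
Note that no expansion, girth or regularity is assumed, and that $s$ may depend on $N$. The theorem thus applies equally to random graphs, to spatially coupled graphs and to the graphs of product codes, once the edges at each CN are ordered at random.

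\section{Minimum Distance Results for Ensembles 1 and 2}
Neither ensemble changes if, after the graph is drawn, the columns of every local matrix are permuted independently and uniformly. Conditionally on the graph, Theorem~\ref{thm:main} therefore applies with $K=s^3$ and $b=15\log s$. It remains to evaluate $D(\pm b)$. We write $\gamma=\gamma(U)$ for the fraction of all edges that meet $U$.

\begin{lemma}\label{lem:graph}
Let $\eta>0$ and let $s$ be sufficiently large. In either ensemble the following hold w.h.p.

(a) Every set $U$ of CNs has $n(U)\le N(L(\gamma)+\eta\gamma)$.

(b) Every nonempty set $S$ of at most $s\log N$ VNs has a neighbor joined to $S$ by at most two edges.
\end{lemma}

\begin{proof}
If a set $S$ of VNs has $j$ edges, then
\begin{equation}\label{eq:contain}
\Pr(S\subseteq I(U))\le\gamma^j .
\end{equation}
In Ensemble 2 this holds because sockets are drawn without replacement. In Ensemble 1 the same reasoning gives $\prod_\ell\gamma_\ell^{|S|}$, where $\gamma_\ell$ is the edge fraction of $U$ in block row $\ell$, and $\prod_\ell\gamma_\ell\le\gamma^q$.

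(a) Let $u=|U|\ge1$, $\mu=NL(\gamma)\le N\gamma^2$ and $c=\eta\gamma N$. For $z\ge1$,
\[
\Ex z^{n(U)}=\sum_S(z-1)^{|S|}\Pr(S\subseteq I(U))\le e^{(z-1)\mu}.
\]
Take $z=1+c/\mu$ and use $\ln(1+x)\ge2x/(2+x)$. Markov's inequality gives
\[
\Pr(n(U)\ge\mu+c)\le(1+\eta/\gamma)^{-\eta\gamma N/2}.
\]
Now $\gamma N\ge\kappa su/\bar d$ and $\gamma\le u/(\kappa m)$. For large $s$ the bound is thus at most $(em/u)^{-2u}$, uniformly in $u$. Summing over all sets gives at most $\sum_{u=1}^m(em/u)^{-u}$, which tends to zero.

(b) A counterexample with $j$ edges has at most $j/2$ VNs and at most $j/3$ neighbors. By \eqref{eq:contain}, the expected number of these is at most $(N+1)^{j/2}(m+1)^{j/3}(sj/N)^j$. The sum over $2\le j\le d_vs\log N$ tends to zero.
\end{proof}

\medskip
For a given edge fraction, the fewest parity checks are obtained by taking the weakest CNs first. Accordingly, let
\[
\Lambda(\gamma)=\min\Big\{\sum_t\beta_ty_t:\ 0\le y_t\le\rho_t,\ \sum_ty_t=\gamma\Big\}.
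\]
This function is convex and piecewise linear, with $\bar d\Lambda(1)=1-R$. We call $\gamma\in(0,1]$ \emph{feasible} if $\bar d\Lambda(\gamma)\le L(\gamma)$. We call the ensemble \emph{nondegenerate} if $\bar d\Lambda(\gamma)\ne L(\gamma)$ at every corner $\gamma\in(0,1)$ of $\Lambda$. This is automatic for a single CN type.

\medskip
\begin{theorem}\label{thm:ens}
For Ensemble 1 or 2 with generic local codes as in Section~\ref{sec:ens}, let
\begin{equation}\label{eq:delta}
\delta^*=\min_{\gamma\ \mathrm{feasible}}L(\gamma)\,h^{-1}\!\left(\frac{\bar d\Lambda(\gamma)}{L(\gamma)}\right).
\end{equation}
If $\alpha<\delta^*$, then $\dmin>\alpha N$ w.h.p.\ for all sufficiently large $s$. If $\alpha>\delta^*$ and the ensemble is nondegenerate, then $\dmin\le\alpha N$ w.h.p.\ for all sufficiently large $s$.
\end{theorem}

\begin{proof}
Let $\beta=\min_t\beta_t$. Since $L(\gamma)\le\gamma^2$ and $\bar d\Lambda(\gamma)\ge2\beta\gamma$, the feasible set is compact. It contains $1$, so $0<\delta^*\le\dgv(R)$. Put
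\[
Q(\gamma,\alpha)=\psi(L(\gamma),\alpha)-\bar d\Lambda(\gamma).
\]

Let $0<\alpha<\delta^*$. Then $Q(\gamma,\alpha)<0$ for all $\gamma>0$. For a sufficiently small $\eta>0$ we even have
\begin{equation}\label{eq:margin}
\psi(L(\gamma)+\eta\gamma,\alpha)<\bar d\,(\Lambda(\gamma)-2\eta\gamma),\quad0<\gamma\le1 .
\end{equation}
For $\gamma\ge\beta$ this follows by compactness. For $\gamma\le\beta$ the left side is at most $(\beta+\eta)\gamma$, and the right side is at least $2(\beta-2\eta)\gamma$. For large $s$, every $U$ satisfies $p(U)-b|U|\ge E(\Lambda(\gamma)-2\eta\gamma)$. Lemma~\ref{lem:graph}(a) and \eqref{eq:margin} then give $D(-b)>\alpha N$ w.h.p. As the local distances are at least $3$, Lemma~\ref{lem:graph}(b) gives $\dmin>s\log N$ w.h.p. The first claim follows from \eqref{eq:lower}.

Now let $\alpha>\delta^*$. Between corners, $L-\bar d\Lambda$ is strictly convex, and at $\gamma=1$ it is positive. By nondegeneracy, every feasible point is therefore a limit of points where $\bar d\Lambda<L$. Hence $Q(\gamma,\alpha)>0$ for some $\gamma$. Before drawing the graph, choose $U$ with the type proportions $y_t$ attaining $\Lambda(\gamma)$, up to rounding. In Ensemble 1, use the same proportions in each block row. Then $n(U)/N\to L(\gamma)$ in probability by Azuma's inequality, since exchanging two sockets changes $n(U)$ by at most $2$. Also $(p(U)+b|U|)/N$ is arbitrarily close to $\bar d\Lambda(\gamma)$ for large $s$. So $D(b)\le\alpha N$ w.h.p. Since $D(b)\ge D(-b)$ grows linearly in $N$, the second claim follows from \eqref{eq:upper}.
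\end{proof}

\medskip
\begin{example}\label{ex:regular}
Take one CN type and $L(x)=x^q$. The substitution $h(x)=(1-R)\gamma^{1-q}$ turns \eqref{eq:delta} into the minimum of $x\,((1-R)/h(x))^{q/(q-1)}$ over $\dgv(R)\le x\le1/2$. The derivative has the sign of $-q\log(1-x)-h(x)$, which changes from negative to positive at a single point $x_q\in(0,1/2)$. With $R_q=1-h(x_q)$,
\begin{equation}\label{eq:regular}
\delta^*=\begin{cases}\dgv(R),&R\le R_q,\\[1mm]
x_q\left(\dfrac{1-R}{1-R_q}\right)^{q/(q-1)},&R>R_q .\end{cases}
\end{equation}
For $q=2$ we have $x_2\approx0.2415$ and $R_2\approx0.2025$, and the second line is approximately $0.3797(1-R)^2$.

The same subcodes exist in every large graph of VN degree $q$, bounded CN degrees and design rate $R$. Indeed, selecting each CN independently with probability $\gamma$ gives $n(U)\sim\gamma^qN$ and $p(U)\sim\gamma(1-R)N$. So \eqref{eq:upper} shows that the lower bound of \cite{BMZ} is tight for long local codes. Also, a family of such GLDPC codes exceeding \eqref{eq:regular}, with any local codes whatever, would contain binary linear codes exceeding the GV bound.
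\end{example}

\medskip
We next compare $\delta^*$ with the usual estimate. For $L(x)=x^q$, the growth rate used in \cite{MFP} is
\begin{align*}
G(\alpha)={}&(1-q)h(\alpha)\\
&+q\inf_{z>0}\Big[\sum_t\frac{\rho_t}{s_t}\log A^{(t)}(z)-\alpha\log z\Big],
\end{align*}
and $\alpha^*=\inf\{\alpha>0:G(\alpha)\ge0\}$.

\medskip
\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:ens}, let $L(x)=x^q$. If $\delta^*<\dgv(R)$, then $\limsup_{s\to\infty}\alpha^*<\delta^*$.
\end{theorem}

\begin{proof}
We first show that, for $0<\alpha<1/2$ and $\alpha\le\gamma\le1$,
\begin{equation}\label{eq:annealed}
\liminf_{s\to\infty}G(\alpha)\ge(1-q)h(\alpha)+q\gamma h(\alpha/\gamma)-q\Lambda(\gamma).
\end{equation}
By \eqref{eq:spectrum}, the mean relative weight of each local code is at least $1/2-o(1)$. The bracket in $G$ is convex in $\log z$, and for large $s$ it is therefore increasing at $z=1$. So only $z\le1$ matters. There $A^{(t)}(z)\ge1$, and the MacWilliams identity gives $A^{(t)}(z)\ge2^{-p_t}(1+z)^{s_t}$. For $y_t$ attaining $\Lambda(\gamma)$, it follows that
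\[
\frac{\rho_t}{s_t}\log A^{(t)}(z)\ge y_t\Big(\log(1+z)-\frac{p_t}{s_t}\Big).
\]
Summing over $t$ and using $\gamma\log(1+z)-\alpha\log z\ge\gamma h(\alpha/\gamma)$ yields \eqref{eq:annealed}.

Now take $\alpha=\delta^*$, and let $\gamma$ attain \eqref{eq:delta}. Then $\gamma<1$ and $q\Lambda(\gamma)=\gamma^qh(\alpha/\gamma^q)$. The function $\nu h(\alpha/\nu)$ is strictly concave in $\ln\nu$, because its derivative in that variable, $-\nu\log(1-\alpha/\nu)$, is strictly decreasing. Comparing $\nu=\gamma$ with $\nu=\gamma^q$ and $\nu=1$ gives
\[
q\gamma h(\alpha/\gamma)>\gamma^qh(\alpha/\gamma^q)+(q-1)h(\alpha).
\]
The right side of \eqref{eq:annealed} is thus positive at $\delta^*$, and by continuity at some smaller $\alpha$.
\end{proof}

\medskip
\begin{example}\label{ex:hybrid}
With two CN types the ratio $\delta^*/\alpha^*$ is unbounded. Let $q=2$, $\rho_1=\theta\le0.005$, $\beta_1=0.6\,\theta$ and $\beta_2=0.45$. At $\gamma=\theta$ and $\alpha=\theta^2$, the right side of \eqref{eq:annealed} is at least $\theta^2((1-2\theta)\log e-1.2)>0$. Hence $\alpha^*\le\theta^2$ for large $s$.

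On the other hand, $2\Lambda(\gamma)$ equals $1.2\,\theta\gamma$ for $\gamma\le\theta$, and $1.2\,\theta^2+0.9(\gamma-\theta)$ for $\gamma\ge\theta$. So the ensemble is nondegenerate, every feasible $\gamma$ is at least $0.895$, and $\dgv(R)>0.31$. On $[0.895,1]$, the $\gamma$-derivative of $Q(\gamma,\dgv(R))$ is at least $-2\gamma\log0.69-0.9>0$. The minimum in \eqref{eq:delta} is therefore attained at $\gamma=1$, and
\[
\delta^*=\dgv(R)>0.31 .
\]
These ensembles approach the GV bound, although $\alpha^*$ is as small as we please. The average is dominated by rare graphs in which the weak CNs share unusually many VNs.
\end{example}

\section{Second-Order Results for VN Degree Two}
The error in Theorem~\ref{thm:main} is small enough to expose the next term. Consider Ensemble 2 with $L(x)=x^2$ and one local code of length $s$. Its VNs are the edges of a random $s$-regular multigraph on the $m$ CNs, and $n(U)$ is the number of edges inside $U$.

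Let $J_{ij}$, $i<j$, be independent standard Gaussian variables. For rational $\gamma\in(0,1)$, put $\bar\sigma=2\gamma-1$ and
\[
\sfP(\gamma)=\lim_{m\to\infty}m^{-3/2}\,\Ex\max_\sigma\sum_{i<j}J_{ij}(\sigma_i-\bar\sigma)(\sigma_j-\bar\sigma),
\]
where $\sigma$ ranges over the vectors in $\{\pm1\}^m$ with mean $\bar\sigma$. We use the following known results.
\begin{itemize}
\item The limit exists and is given by a Parisi variational formula. For every $\eta>0$ and all large $s$, w.h.p.\ the least number of edges leaving a set of $\gamma m$ vertices is within $\eta m\sqrt s$ of
\begin{equation}\label{eq:cut}
m\big(s\gamma(1-\gamma)-\tfrac12\sfP(\gamma)\sqrt s\big).
\end{equation}
For $\gamma=1/2$ see \cite{DMS}. For other $\gamma$ see \cite[Theorem~1.2]{Sen} and \cite[Theorem~1.2, Lemma~2.2 and Remark~1]{JS}.
\item The adjacency matrix $\mathbf A$ satisfies $\|\mathbf A-\frac sm\mathbf 1\mathbf 1^T\|\le3\sqrt s$ w.h.p.\ \cite{Friedman,Bordenave}.
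\end{itemize}
By \eqref{eq:holder} below, $\sfP$ extends continuously to all $\gamma\in(0,1)$.

\medskip
\begin{theorem}\label{thm:parisi}
Fix $R\in(R_2,1)$ and put $\gamma_*=(1-R)/(1-R_2)$. Consider Ensemble 2 with VN degree two and a single generic $(s,s-p)$ local code, where $p=(1-R)s/2+O(1)$. For every $\eta>0$ and all sufficiently large $s$, w.h.p.
\[
\left|\frac{\dmin}N-x_2\left(\gamma_*^2-\frac{\sfP(\gamma_*)}{2\sqrt s}\right)\right|\le\frac\eta{\sqrt s}.
\]
\end{theorem}

\begin{proof}
For $|U|=\gamma m$ we have
\[
\frac{n(U)}N-\gamma^2=\frac1{sm}\mathbf 1_U^T\Big(\mathbf A-\frac sm\mathbf 1\mathbf 1^T\Big)\mathbf 1_U .
\]
Let $M(\gamma)$ be the maximum of this quantity over such $U$. Enlarging or shrinking a maximizing set and using the norm bound gives
\begin{equation}\label{eq:holder}
|M(\gamma)-M(\gamma')|\le6\sqrt{|\gamma-\gamma'|/s}.
\end{equation}
Exactly $s|U|-2n(U)$ edges leave $U$. So \eqref{eq:cut} gives $M(\gamma)=(\sfP(\gamma)+o(1))/(2\sqrt s)$ at each fixed rational $\gamma$, where $o(1)$ refers to $N\to\infty$ followed by $s\to\infty$.

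By Example~\ref{ex:regular}, $\delta^*=x_2\gamma_*^2$, and for $\gamma>0$ we have $Q(\gamma,\delta^*)\le0$ with equality only at $\gamma_*$. Fix a real $c$ and a small $\zeta>0$, and put $\alpha=\delta^*+c/\sqrt s$. The argument for \eqref{eq:margin} shows that, for large $s$, no nonempty set with $|\gamma-\gamma_*|\ge\zeta$ satisfies \eqref{eq:D} at $w=\lfloor\alpha N\rfloor$, even with $-b$ in place of $b$.

Near $(\gamma_*^2,\delta^*)$ the function $\psi$ is smooth. At that point $\partial_\alpha\psi=h'(x_2)>0$, and $\partial_\nu\psi=-\log(1-x_2)=x_2h'(x_2)$ by the definition of $x_2$. For $|\gamma-\gamma_*|\le\zeta$, maximize the left side of \eqref{eq:D} over $|U|=\gamma m$ and divide by $N$. With either sign of $b$, the result is
\begin{align*}
&\psi(\gamma^2+M(\gamma),\alpha)-(1-R)\gamma+O(s^{-1}\log s)\\
&=Q(\gamma,\delta^*)+\frac{h'(x_2)}{\sqrt s}\Big(c+\frac{x_2\sfP(\gamma_*)}2+O(\sqrt\zeta)+o(1)\Big).
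\end{align*}
Choose $\zeta$ small enough. If $c<-x_2\sfP(\gamma_*)/2$, the expression is negative throughout, so $D(-b)>\alpha N$. If $c>-x_2\sfP(\gamma_*)/2$, it is positive at $\gamma=\lfloor\gamma_*m\rfloor/m$, so $D(b)\le\alpha N$. We conclude as in Theorem~\ref{thm:ens}.
\end{proof}

\medskip
At $R=(1+R_2)/2\approx0.601$, the relative distance is thus $\frac14x_2(1-2\sfP_*/\sqrt s)+o(s^{-1/2})$. Here $\sfP_*=\sfP(1/2)\approx0.763$ is the ground state energy of the Sherrington--Kirkpatrick model.

\section{Minimum Distance versus Decoding Threshold}
Finally, consider the erasure channel with erasure probability $\epsilon\in(0,1)$. The \emph{node-by-node decoder} repeatedly finds a CN whose erased edges index linearly independent columns of $\bH_v$, and recovers all erasures at that CN. It makes no partial recoveries. For $0<\delta<1/2$, define
\[
R^*(\delta,\epsilon)=\begin{cases}1-\epsilon+\delta\log(2^\epsilon-1),&\delta\le1-2^{-\epsilon},\\
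1-h(\delta),&\text{otherwise}.\end{cases}
\]
The first line is the tangent to the GV curve from the point of zero distance and rate $1-\epsilon$. Its slope also occurs in Costello's bound for convolutional codes \cite{Costello}. A conflict between threshold and distance is known for unstructured LDPC ensembles \cite{DRU}. The construction in (b) matches the local rates to the progress of the decoder, as do the irregular product codes of \cite{Alipour}.

\medskip
\begin{theorem}\label{thm:tradeoff}
(a) Fix $q$ and $R>R^*(\delta,\epsilon)$. Let $s$, and then $N$, be sufficiently large. Take any Tanner graph with VN degrees at most $q$, CN degree $s$, design rate at least $R$ and independent $s^3$-generic local matrices. The probability that both $\dmin\ge\delta N$ and node-by-node decoding succeeds is at most $2/s$.

(b) Let $0<R<R^*(\delta,\epsilon)$. There are $q$ and a mixture of CN types such that, for all large $s$, Ensemble 2 with VN degree $q$ and generic local codes of length $s$ has design rate at least $R$, and w.h.p.\ $\dmin\ge\delta N$ and node-by-node decoding succeeds.
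\end{theorem}

\begin{proof}
(a) Let $\eta=(R-R^*)/3$. Call an erasure pattern typical if, for every $U$, at least $\epsilon(N-n(U))-\eta N$ erased VNs lie outside $I(U)$. Since $m\le qN/s$, Hoeffding's inequality shows that the pattern is atypical with probability at most $2^me^{-2\eta^2N}\le1/s$.

Suppose decoding succeeds for some typical pattern and some choice of the matrices, since otherwise we are done. List the CNs in order of use, with unused ones last, and let $U_j$ consist of all but the first $j$. The erased VNs outside $I(U_j)$ are all recovered by the first $j$ CNs, and a CN $v$ recovers at most $p_v$ of them. Hence
\[
p(U_j)\le(1-R)N-\epsilon(N-n(U_j))+\eta N .
\]
Let $\nu=\min\{1,\delta/(1-2^{-\epsilon})\}$. Direct substitution gives $\psi(\nu,\delta)=1-R^*-\epsilon(1-\nu)$. Since $n(U_j)$ falls from $N$ to $0$ in steps of at most $s$, some $j$ has $|n(U_j)-\nu N|\le s$. For this $j$, as $bm\le\eta N$,
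\[
p(U_j)+b|U_j|\le N(\psi(\nu,\delta)-\eta)+s .
\]
Thus $D(b)<\delta N$. This inequality does not involve the matrices, so \eqref{eq:upper} gives $\Pr(\dmin\ge\delta N)\le1/s$.

(b) We may assume $\delta\le1-2^{-\epsilon}$. Otherwise we increase $\epsilon$ to $-\log(1-\delta)$, which leaves $R^*$ unchanged and only makes decoding harder. Put $c=-\delta\log(2^\epsilon-1)\in(0,1)$. Choose $q$ with $(q-1)\epsilon>1$, and define $\gamma_0\in(0,1)$ by $(q-1)\epsilon\gamma_0^q=c$. Let $f(\gamma)=\epsilon\max\{\gamma,\gamma_0\}^{q-1}$. Then $q\int_0^\gamma f$ is at least $\gamma^q$ for $\gamma\le\gamma_0$, and equals $c+\epsilon\gamma^q$ for $\gamma\ge\gamma_0$. By \eqref{eq:psi} with $z=1$ and $z=2^\epsilon-1$, it is at least $\psi(\gamma^q,\delta)$ in both cases. At $\gamma=1$ it equals $1-R^*$.

Use types $t=1,\dots,n_c$ with $\rho_t=1/n_c$, $\beta_t=f(t/n_c)+\zeta$ and $p_t=\lceil\beta_ts\rceil$. For small $\zeta>0$ and large $n_c$, we have $\beta_t<1$ and the limiting design rate exceeds $R$. Moreover $q\Lambda(\gamma)>\psi(\gamma^q,\delta)$ for all $\gamma>0$. So $\delta^*>\delta$, and Theorem~\ref{thm:ens} gives the distance.

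To analyze the decoder, let $e_v(U)$ be the number of edges from $v$ to initially erased VNs in $I(U)$, and put $\tau=\zeta/(2q)$. We claim that w.h.p.\ every $U$ has a subset $A$ with
\begin{equation}\label{eq:slack}
\sum_{v\in A}(p_v-e_v(U))\ge\zeta\tau s|U|/4 .
\end{equation}
If $\gamma\le\zeta/2$, take $A=U$. Here $p(U)\ge\zeta s|U|$, while Lemma~\ref{lem:graph}(a) with $\eta=\zeta/4$ gives $\sum_ve_v(U)\le qn(U)\le3\zeta s|U|/4$. If $\gamma>\zeta/2$, let $A$ consist of $\lceil\tau m\rceil$ CNs of highest type in $U$. Each of them has
\[
p_v/s\ge f(\gamma-\tau)+\zeta\ge\epsilon\gamma^{q-1}+\zeta/2 .
\]
The sum $\sum_{v\in A}e_v(U)$ has mean at most $\epsilon\gamma^{q-1}s|A|$. It changes by at most $2q$ when two sockets are exchanged or one erasure is altered. By Azuma's inequality, it exceeds its mean by $\zeta\tau E/4$ with probability at most $e^{-c'E}$, where $c'>0$ does not depend on $s$. A union bound over the $2^{E/s}$ sets $U$ proves the claim.

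If decoding fails, take a connected component $S$ of the remaining erasures, and let $U$ be its set of neighbors. At every $v\in U$, the edges into $S$ contain the support of a nonzero local codeword, and so number at least three. By Lemma~\ref{lem:graph}(b), we may assume $|U|>\log N$. Now fix the graph and the erasures, and permute the local matrices. By Lemma~\ref{lem:generic}(c), the edges counted by $e_v(U)$ support a nonzero local codeword with probability at most $4s^32^{e_v(U)-p_v}$, independently for different $v$. Using \eqref{eq:slack} and summing over connected sets $U$ bounds the failure probability by
\[
m\sum_{u>\log N}\big(4es^5\,2^{-\zeta\tau s/4}\big)^u+o(1),
\]
which tends to zero when $s$ is large.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{Tanner} R.~M. Tanner, ``A recursive approach to low complexity codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

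\bibitem{Boutros} J.~Boutros, O.~Pothier, and G.~Z\'emor, ``Generalized low density (Tanner) codes,'' in \emph{Proc. IEEE ICC}, 1999.

\bibitem{Lentmaier} M.~Lentmaier and K.~Sh. Zigangirov, ``On generalized low-density parity-check codes based on Hamming component codes,'' \emph{IEEE Commun. Lett.}, vol.~3, 1999.

\bibitem{BargZemor} A.~Barg and G.~Z\'emor, ``Distance properties of expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{Paolini} E.~Paolini, M.~F. Flanagan, M.~Chiani, and M.~P.~C. Fossorier, ``Spectral shape of check-hybrid GLDPC codes,'' arXiv:1005.4834, 2010.

\bibitem{MFP} I.~P. Mulholland, M.~F. Flanagan, and E.~Paolini, ``Minimum distance distribution of irregular generalized LDPC code ensembles,'' arXiv:1302.0522, 2013.

\bibitem{Rathi} V.~Rathi, ``On the asymptotic weight and stopping set distribution of regular LDPC ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

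\bibitem{DMU} C.~Di, A.~Montanari, and R.~Urbanke, ``Weight distributions of LDPC code ensembles: Combinatorics meets statistical physics,'' in \emph{Proc. IEEE ISIT}, 2004.

\bibitem{BMZ} A.~Barg, A.~Mazumdar, and G.~Z\'emor, ``Weight distribution and decoding of codes on hypergraphs,'' \emph{Adv. Math. Commun.}, vol.~2, 2008, arXiv:0808.3453.

\bibitem{Diaconis} P.~Diaconis, \emph{Group Representations in Probability and Statistics}. Institute of Mathematical Statistics, 1988.

\bibitem{Levenshtein} V.~I. Levenshtein, ``Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.

\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.

\bibitem{FKNP} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, 2021.

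\bibitem{DMS} A.~Dembo, A.~Montanari, and S.~Sen, ``Extremal cuts of sparse random graphs,'' \emph{Ann. Probab.}, vol.~45, 2017.

\bibitem{Sen} S.~Sen, ``Optimization on sparse random hypergraphs and spin glasses,'' \emph{Random Structures Algorithms}, vol.~53, 2018, arXiv:1606.02365.

\bibitem{JS} A.~Jagannath and S.~Sen, ``On the unbalanced cut problem and the generalized Sherrington--Kirkpatrick model,'' \emph{Ann. Inst. Henri Poincar\'e D}, vol.~8, 2021, arXiv:1707.09042.

\bibitem{Friedman} J.~Friedman, ``A proof of Alon's second eigenvalue conjecture and related problems,'' \emph{Mem. Amer. Math. Soc.}, vol.~195, 2008.

\bibitem{Bordenave} C.~Bordenave, ``A new proof of Friedman's second eigenvalue theorem and its extension to random lifts,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~53, 2020.

\bibitem{Costello} D.~J. Costello, Jr., ``Free distance bounds for convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.

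\bibitem{DRU} C.~Di, T.~Richardson, and R.~Urbanke, ``Weight distribution of low-density parity-check codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{Alipour} M.~Alipour, O.~Etesami, G.~Maatouk, and A.~Shokrollahi, ``Irregular product codes,'' in \emph{Proc. IEEE ITW}, 2012.

\end{thebibliography}

\end{document}
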